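# Sharp primal and dual estimates for the barrier method without regularity of constraint functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study global minimizers of the log-barrier function for a convex objective on a compact convex set. The set is described by $m$ locally Lipschitz, directionally differentiable constraints satisfying the Slater and non-degeneracy conditions. Promsinchai and Petrot showed that the accumulation points of these minimizers are optimal. We show that the classical estimates for the multipliers and for the optimality gap both fail in this setting, and we find their sharp replacements.

If the normalized constraints decrease towards a Slater point at rate at most $\kappa>0$, the worst-case limiting multipliers have exact order $m^{\gamma(\kappa)}$. The exponent is positive, is given by a transcendental equation, and is within $1$ of $\ln(1+\kappa)$.

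For $m\ge2$, and for every problem whose minima are neither weakly sharp nor unconstrained, the worst gap over all representations is $(m-1)\mu\ln(\rho(\mu)/\mu)$ in the sense of upper limits. Here $\mu$ is the barrier parameter and $\rho$ is the error bound modulus of the problem.

*Key words and phrases.* Convex optimization, barrier function, Clarke subdifferential, Lagrange multiplier, weak sharp minimum, lower bound.

## 1. Introduction and preliminaries

Let $f:\mathbb R^n\to\mathbb R$ be convex, and consider the problem

$$
\text{minimize } f(x)\quad\text{subject to}\quad x\in C=\{x\in\mathbb R^n: g_i(x)\ge0,\ i=1,\dots,m\}.\tag{1.1}
$$

Throughout, $C$ is compact and convex, but the $g_i$ need not be concave. We write $f^*$ for the optimal value and $X^*$ for the solution set. The *Slater condition* says that $\mathcal S=\{x:g_i(x)>0\text{ for all }i\}$ is nonempty. For $\mu>0$ the *barrier function* is

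$$
\varphi_\mu(x)=f(x)-\mu\sum_{i=1}^m\ln g_i(x),\qquad x\in\mathcal S.
$$

For smooth data with a Slater point and nonvanishing active gradients, Lasserre proved that the KKT conditions characterize optimality [10], and that stationary points of $\varphi_\mu$ accumulate only in $X^*$ as $\mu\to0$ [11]. Dutta [5] extended the barrier method to nonsmooth objectives; see also [4]. Dutta and Lalitha [6] extended the KKT theorem to regular Lipschitz constraints.

We use the following notions from [2]. For a locally Lipschitz function $g$, put

$$
g^\circ(x,h)=\limsup_{y\to x,\ t\downarrow0}\frac{g(y+th)-g(y)}t,\qquad
\partial^\circ g(x)=\{v:\langle v,h\rangle\le g^\circ(x,h)\text{ for all }h\}.
$$

The function $g$ is *regular* if its directional derivative $g'(x,h)$ exists and equals $g^\circ(x,h)$. With the signs in (1.1), the hypothesis of [6] is regularity of each $-g_i$.

**Condition NDC.** If $x\in C$ and $g_i(x)=0$, then $0\notin\partial^\circ g_i(x)$.

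We call a representation of $C$ *admissible* if the $g_i$ are locally Lipschitz and directionally differentiable, and both the Slater condition and **NDC** hold. Promsinchai and Petrot obtained convergence in this class, with no regularity assumption.

**Theorem 1.1** ([12, Lemma 2.3 and Theorem 2.4]). *For an admissible representation, $\varphi_\mu$ has a global minimizer $x_\mu\in\mathcal S$ for each $\mu>0$. All accumulation points of $x_\mu$ as $\mu\to0$ lie in $X^*$.*

From now on $x_\mu$ is an arbitrary global minimizer of $\varphi_\mu$. We fix $\bar x\in\mathcal S$ and put

$$
\lambda_i(\mu)=\frac{\mu}{g_i(x_\mu)},\qquad \Delta=f(\bar x)-f^*,\qquad x^t=(1-t)x+t\bar x .
$$

If the $g_i$ are concave and $g_i(\bar x)\ge1$, then $x_\mu$ minimizes $f-\sum_i\lambda_i(\mu)g_i$. This gives the two classical estimates

$$
\sum_{i=1}^m\lambda_i(\mu)\le\Delta+m\mu,\qquad f(x_\mu)-f^*\le m\mu.\tag{1.2}
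$$

We ask how far Theorem 1.1 can be improved towards (1.2). The following example shows that any answer must use more than local minimality of $x_\mu$.

**Example 1.2.** Put $h_j=4^{-j-2}$ and $\chi(u,v)=\max\{0,\min\{1+u-2v_+,\,2-u/2\}\}$, where $v_+=\max\{v,0\}$. Represent $[-1,1]\times[0,1]$ by the functions $1\pm\xi$, $y$, $1-y$ and

$$
g^\pm(\xi,y)=y+\sum_{j\ge1}h_j\,\chi\Big(\pm\frac{\xi-2^{-j}}{h_j},\frac y{h_j}\Big).
$$

The summands have disjoint supports and their sum is $O(\xi^2)$. Thus $g^\pm$ are Lipschitz and directionally differentiable. Almost everywhere, $\nabla g^\pm$ is one of $(0,1)$, $(\pm1,-1)$, $(\pm1,1)$, $(\mp\frac12,1)$. These vectors have positive inner product with $(\pm3,2)$, so the representation is admissible.

Write $(\xi,y)=(2^{-j}+h_ju,h_jv)$. Near $(u,v)=(0,\frac13)$ we have $yg^+g^-=h_j^3v((1-v)^2-u^2)$, which has a strict local maximum at that point. The other terms of $\varphi_\mu$ vary by $O(h_j)$ on a fixed small disc in $(u,v)$. Hence, for any $f$, any fixed $\mu$ and all large $j$, the function $\varphi_\mu$ has a local minimizer in that disc. These minimizers tend to the origin whether or not it is optimal, and $\mu/y\to\infty$ along them.

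Multiplying $g_i$ by a positive constant changes $\lambda_i(\mu)$ but not $x_\mu$. The next condition fixes the scale and measures the lack of regularity.

**Condition R($\kappa$).** There is $\tau\in(0,1]$ such that, for every $i$,

$$
g_i(x^t)\ge\max\{t,\ g_i(x)-\kappa t\}\quad\text{whenever } x\in C,\ g_i(x)\le\tau,\ 0\le t\le\tau .
$$

Concave functions with $g_i(\bar x)\ge1$ satisfy **R**(0). After rescaling, every admissible representation satisfies **R**($\kappa$) for some $\kappa>0$ (Lemma 2.1). For $\kappa>0$, let $\beta\in(0,1)$ solve

$$
\frac1\beta=\sum_{j=1}^\infty\frac1{j-\beta}\Big(\frac{\kappa}{1+\kappa}\Big)^j,\qquad\text{and put}\qquad\gamma=\gamma(\kappa)=\frac1\beta-1.\tag{1.3}
$$

On $(0,1)$ the left side decreases from $+\infty$ and the right side increases to $+\infty$. So $\beta$ exists, is unique, and depends continuously on $\kappa$. For instance, $\gamma=1$ when $\kappa\approx2.28$.

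For the optimality gap we use the *error bound modulus*

$$
\rho(t)=\max\{\operatorname{dist}(x,X^*):x\in C,\ f(x)\le f^*+t\},\qquad \Lambda(t)=\ln\big(1+\rho(t)/t\big).
$$

It does not depend on the representation. The minima are *weakly sharp* [1] exactly when $\rho(t)/t$ is bounded.

Our results for admissible representations are as follows.

* Under **R**($\kappa$) with fixed $\kappa>0$, the limiting multipliers are $O(m^{\gamma(\kappa)}\Delta)$. Piecewise linear representations of one linear program in $\mathbb R^3$ attain this order (Theorems 2.3 and 2.4). For regular constraints the bound is $\Delta$, whatever $m$ is.
* The gap is at most $(m-1)\mu\Lambda(\mu)+O(\mu\ln(2+\Lambda(\mu)))$. Suppose that $m\ge2$, that $\inf_{\mathbb R^n}f<f^*$ and that the minima are not weakly sharp. Then some representation of the given problem attains the leading term along a sequence $\mu\to0$ (Theorems 2.7 and 2.8).

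The convergence theorems in [5, 11, 12] give no rates. The closest quantitative results that we know concern smooth problems. Grossmann, Klatte and Kummer [8] assume the Mangasarian–Fromovitz condition, a second order condition and strict complementarity. Haeser, Hinder and Ye [9] bound the multipliers under convexity, or under star-convexity of an augmented Lagrangian. We assume none of these. Comparing $x_\mu$ with a nearly optimal interior point is a classical device [7]. Our lower bounds steer the minimizers with redundant constraints, an idea used in linear programming in [3].

## 2. Main results

Let $D$ be the diameter of $C$, and let $L$ be a common Lipschitz constant of the $g_i$ on $C$. The function $d(x)=\operatorname{dist}(x,\mathbb R^n\setminus C)$ is concave on $C$. We first draw a metric consequence from **NDC**.

**Lemma 2.1.** *For an admissible representation there is $c>0$ such that*

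$$
c\,d(x)\le\min_i g_i(x)\le L\,d(x)\qquad(x\in C).\tag{2.1}
$$

*In particular, $\mathcal S=\operatorname{int}C$. The functions $g_i/(c\,d(\bar x))$ satisfy **R**($\kappa$) with $\kappa=LD/(c\,d(\bar x))$.*

*Proof.* By continuity, some $g_i$ vanishes at a boundary point nearest to $x$. This gives the second inequality.

If the first fails for every $c$, there are an index $i$ and interior points $x_j\to p$ with $g_i(x_j)/d(x_j)\to0$. Then $g_i(p)=0$. By **NDC**, $g_i^\circ(p,e)<-\alpha$ for some unit vector $e$ and some $\alpha>0$. So there is $r\in(0,1]$ such that $g_i(y+te)\le g_i(y)-\alpha t$ whenever $\|y-p\|<r$ and $0<t\le rD$. Since $x_j+r\,d(x_j)e\in C$, we get $g_i(x_j)\ge\alpha r\,d(x_j)$ for large $j$, a contradiction.

Finally, $g_i(x^t)\ge c\,d(x^t)\ge ct\,d(\bar x)$ and $g_i(x^t)\ge g_i(x)-LDt$. ∎

The exponent (1.3) comes from the following function. For $\kappa>0$ put

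$$
\psi(u)=\ln\max\{u,1-\kappa u\}\quad(u>0),\qquad u_0=\frac1{1+\kappa},\qquad \ell=\ln(1+\kappa).
$$

The function $\psi$ decreases from $0$ to $-\ell$ on $(0,u_0]$, and equals $\ln u$ afterwards.

**Lemma 2.2.** *The following hold.*

(a) *$\psi(u)\le-\kappa u$ for $u\le u_0$, and $\psi(u)\ge-\ell u/u_0$ for all $u>0$.*

(b) *$\psi(su)\le\psi(u)+\ln s$ for $s\ge1$.*

(c) *$\int_0^\infty\psi(u)u^{-1-\beta}\,du=0$, and the integral converges absolutely.*

(d) *$\ell-1\le\gamma\le\ell$.*

*Proof.* On $(0,u_0]$, the concave function $\ln(1-\kappa u)$ lies below its tangent at $0$ and above its chord. Together with $\psi\ge-\ell$, this proves (a). Part (b) follows from $1-\kappa su\le s(1-\kappa u)$.

Absolute convergence in (c) follows from $0<\beta<1$. Put $a=\kappa u_0$. Integration by parts and the geometric series give

$$
\beta\int_0^\infty\frac{\psi(u)}{u^{1+\beta}}\,du
=\int_{u_0}^\infty\frac{du}{u^{1+\beta}}-\int_0^{u_0}\frac{\kappa u^{-\beta}}{1-\kappa u}\,du
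=u_0^{-\beta}\Big(\frac1\beta-\sum_{j\ge1}\frac{a^j}{j-\beta}\Big)=0 .
$$

Since $j(1-\beta)\le j-\beta\le j$ and $\sum_{j\ge1}a^j/j=\ell$, equation (1.3) gives $\ell\le1/\beta\le\ell/(1-\beta)$. This is (d). ∎

To bound the multipliers, we compare $x_\mu$ with a whole segment of points and integrate over the step length.

**Theorem 2.3.** *Suppose that an admissible representation satisfies **R**($\kappa$) with $\kappa>0$. Then*

$$
\limsup_{\mu\to0}\sum_{i=1}^m\lambda_i(\mu)\le A_\kappa\,m^{\gamma(\kappa)}\Delta,\qquad A_\kappa=\frac{(1+\kappa)^\gamma}{(\beta^2\kappa)^{1/\beta}}.
$$

*Proof.* Fix $\varepsilon>0$. Write $x=x_\mu$ and

$$
I=\{i:g_i(x)\le\tau\},\qquad Q=\sum_{i\in I}\frac1{g_i(x)},\qquad E=\frac{\Delta+\varepsilon}\mu,\qquad t_0=\frac mE .
$$

The indices outside $I$ contribute at most $m\mu/\tau$ to $\sum_i\lambda_i(\mu)$. It therefore suffices to prove $Q\le A_\kappa m^\gamma E$ for small $\mu$. We may assume that $I\neq\emptyset$. Define

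$$
\Phi(t)=\sum_{i\in I}\psi\big(t/g_i(x)\big)\qquad(t>0).
$$

Let $t\le\tau_1:=\min\{\tau,\tau/(2LD)\}$. Minimality of $x$ and convexity of $f$ give

$$
\sum_{i=1}^m\ln\frac{g_i(x^t)}{g_i(x)}\le\frac{f(x^t)-f(x)}\mu\le\frac{t\Delta}\mu .
$$

For $i\in I$, the $i$th term is at least $\psi(t/g_i(x))$, by **R**($\kappa$). For $i\notin I$, it is at least $\ln(1-LDt/\tau)\ge-2LDt/\tau$.

Take $\mu$ so small that $2mLD/\tau\le\varepsilon/\mu$ and $t_0\le\tau_1$. Then $\Phi(t)\le Et$ for $t\le t_0$. By Lemma 2.2(b), $\Phi\le\Psi$ on $(0,\infty)$, where

$$
\Psi(t)=\begin{cases}Et,&t\le t_0,\\ m+m\ln(t/t_0),&t\ge t_0 .\end{cases}
$$

The function $\Psi$ is nonnegative, and

$$
\int_0^\infty\frac{\Psi(t)}{t^{1+\beta}}\,dt
=mt_0^{-\beta}\Big(\frac1{1-\beta}+\frac1\beta+\frac1{\beta^2}\Big)
=\frac{m^{1-\beta}E^\beta}{\beta^2(1-\beta)} .
$$

If $t\le u_0/Q$, then $t/g_i(x)\le u_0$ for all $i\in I$, so $\Phi(t)\le-\kappa Qt$ by Lemma 2.2(a). We use this bound up to $u_0/Q$ and the bound $\Psi$ afterwards. Lemma 2.2(c), applied to each term of $\Phi$, gives

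$$
0=\int_0^\infty\frac{\Phi(t)}{t^{1+\beta}}\,dt
\le-\frac{\kappa u_0^{1-\beta}Q^\beta}{1-\beta}+\frac{m^{1-\beta}E^\beta}{\beta^2(1-\beta)} .
$$

This rearranges to $Q\le A_\kappa m^\gamma E$. ∎

The case $\eta=0$ of the next theorem shows that the order $m^{\gamma(\kappa)}$ is exact. The case $\eta>0$ shows that polynomial growth persists when **NDC** holds uniformly in $m$.

**Theorem 2.4.** *Let $\kappa>0$ and $\eta\ge0$. There are a tetrahedron $C\subset\mathbb R^3$, an interior point $\bar x$, a linear function $f$ and a constant $c_0>0$ with the following property. For each $m\ge5$, the set $C$ has an admissible representation by $m$ piecewise linear functions that satisfies **R**($\kappa+\eta$) and*

$$
\lambda_1(\mu)\ge c_0\,m^{\gamma(\kappa)}\qquad\text{for }0<\mu\le\frac2{m-1}\text{ and every choice of }x_\mu .
$$

*The Lipschitz constants are bounded independently of $m$. If $\eta>0$, then $\operatorname{dist}(0,\partial^\circ g_i(x))$ has a positive lower bound, independent of $m$, over all $i$ and all $x\in C$ with $g_i(x)=0$.*

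*Proof.* Put

$$
b=1/\beta=1+\gamma,\qquad q=\frac{\ell}{u_0\gamma},\qquad K=e^q,\qquad M=m-1,\qquad h_i=(i/M)^b .
$$

Writing $x=(\xi,y,z)$, take

$$
C=\{0\le\xi\le2y,\ z\ge0,\ y+z\le3\},\qquad\bar x=(1,1,1),\qquad f(x)=Ky+z .
$$

Then $X^*=\{0\}$ and $\Delta=K+1$. Define

$$
g_1=\xi,\qquad g_2=2y-\xi,\qquad g_3=z,\qquad g_m=\min\{1,3-y-z\},
$$

$$
g_i=\max\{y,\ l_i\},\qquad l_i=h_iz-\kappa y-\eta\xi\qquad(4\le i\le M).
$$

*Step 1: the hypotheses.* These functions represent $C$ and are positive at $\bar x$. The four concave ones equal $1$ at $\bar x$, and they satisfy **NDC** and **R**(0).

Let $4\le i\le M$. The set $\partial^\circ g_i(x)$ lies in the segment joining $(0,1,0)$ to $(-\eta,-\kappa,h_i)$. This segment misses $0$, because $h_i>0$. If $\eta>0$, its projection on the first two coordinates also misses $0$, and this projection does not depend on $i$ or $m$. Since $h_i\le1$, the Lipschitz constants are uniformly bounded.

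Take $\tau=h_1$, and let $x\in C$ satisfy $g_i(x)\le\tau$. Then $y\le1$ and $l_i(x)\le h_i$. So the second coordinate of $x^t$ is at least $\max\{t,y\}$, and

$$
l_i(x^t)=l_i(x)+t\big(h_i-\kappa-\eta-l_i(x)\big)\ge l_i(x)-(\kappa+\eta)t .
$$

Thus **R**($\kappa+\eta$) holds.

*Step 2: a product estimate.* We claim that for all $s>0$,

$$
\sum_{i=4}^M\psi(s/h_i)\le\ell-3\ln(s/h_3)+M\ln(1+Ks).\tag{2.2}
$$

Let $F(r)=\psi(s(M/r)^b)$ for $r>0$. This function decreases to $-\ell$ and then increases towards $0$, so its total upward variation is $\ell$. For $r\in[i-1,i]$, the difference $F(i)-F(r)$ is at most the upward variation of $F$ on $[i-1,i]$. Also $F\ge\ln(s/h_3)$ on $(0,3]$. Hence

$$
\sum_{i=4}^MF(i)\le\ell+\int_3^MF(r)\,dr\le\ell-3\ln(s/h_3)+MJ(s),\qquad J(s):=\int_0^1\psi(sr^{-b})\,dr .
$$

The substitution $u=sr^{-b}$ and Lemma 2.2(c) show that $\int_0^\infty\psi(sr^{-b})\,dr=0$. By Lemma 2.2(a),

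$$
J(s)=-\int_1^\infty\psi(sr^{-b})\,dr\le\frac{\ell s}{u_0}\int_1^\infty r^{-b}\,dr=qs .
$$

For $s\le1$, convexity of the exponential gives $e^{J(s)}\le e^{qs}\le1+Ks$. For $s\ge1$, Lemma 2.2(b) gives $e^{J(s)}\le se^{J(1)}\le Ks$. This proves (2.2).

Put $G=g_1\cdots g_M$ and $H=h_4\cdots h_M$. Let $x\in\mathcal S$ and $s=y/z$. Then $g_1g_2g_3\le s^2z^3$, and $g_i\le zh_ie^{\psi(s/h_i)}$ for $4\le i\le M$. Since $f(x)=z(1+Ks)$, inequality (2.2) yields

$$
G(x)\le(1+\kappa)\,H\,\frac{h_3^3}{s}\,f(x)^M.\tag{2.3}
$$

*Step 3: location of the minimizers.* Let $M\mu\le2$. On $\mathcal S$ we have $\varphi_\mu\ge f-\mu\ln G$. Equality holds where $f\le2$, since $y+z\le f$.

The function $G$ is positively homogeneous of degree $M$. So, on the ray from $0$ through a point of $\mathcal S$, the function $f-\mu\ln G$ has its unique minimum where $f=M\mu$. That point again lies in $\mathcal S$. It follows that $f(x_\mu)=M\mu$, and that $x_\mu$ maximizes $G$ on $\mathcal S\cap\{f=M\mu\}$.

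We compare $x_\mu$ with the following point of that set:

$$
x'=\frac{M\mu}{1+Ks'}(s',s',1),\qquad s'=\varepsilon h_1,\qquad\varepsilon=\frac{\gamma}{2(\kappa+\eta)} .
$$

Here $\varepsilon\le\frac12$, because $\gamma\le\ell\le\kappa$. Since $\sum_{i\ge4}i^{-b}\le1/\gamma$,

$$
\prod_{i=4}^M\Big(1-\frac{(\kappa+\eta)s'}{h_i}\Big)\ge1-\frac\gamma2\sum_{i\ge4}i^{-b}\ge\frac12 .
$$

Moreover $(1+Ks')^M\le e^K$, because $Mh_1=M^{-\gamma}\le1$. Using $g_i\ge l_i$, we obtain

$$
G(x_\mu)\ge G(x')\ge\tfrac12e^{-K}\varepsilon^2h_1^2\,H\,(M\mu)^M .
$$

Write $x_\mu=(\xi,y,z)$. Comparison with (2.3) gives $y/z\le Bh_1$, where $B=2\cdot3^{3b}(1+\kappa)e^K\varepsilon^{-2}$ does not depend on $m$ or $\mu$. As $z\le M\mu$,

$$
g_1(x_\mu)\le2y\le2B\mu M^{-\gamma}.
$$

Since $M\ge m/2$, the theorem holds with $c_0=2^{-\gamma-1}/B$. ∎

**Remark 2.5.** (a) The growth in $m$ is due to the lack of regularity. Suppose that each $-g_i$ is regular and that **R**($\kappa$) holds. If $p\in C$ and $g_i(p)=0$, then every $v\in\partial^\circ g_i(p)$ satisfies
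$$\langle v,\bar x-p\rangle\ge g_i'(p,\bar x-p)\ge1.$$
Pair the inclusion $0\in\partial f(x_\mu)-\sum_i\lambda_i(\mu)\partial^\circ g_i(x_\mu)$ with $\bar x-x_\mu$. Upper semicontinuity of $\partial^\circ g_i$ then gives $\limsup_{\mu\to0}\sum_i\lambda_i(\mu)\le\Delta$.

(b) Apply Theorem 2.4 to the pair $(\kappa-\eta,\eta)$ with small $\eta>0$. This shows that no exponent below $\gamma(\kappa)$ is valid in Theorem 2.3, even for families with uniform Lipschitz and non-degeneracy constants. By Lemma 2.2(d), no single exponent works for all $\kappa$.

(c) Formulas (2.9)–(2.10) of [12] assert that the limiting multipliers satisfy
$$f'(x^*,x-x^*)\ge\sum_i\lambda_ig_i^\circ(x^*,x-x^*)\qquad(x\in C).$$
In Theorem 2.4, the choice $x=\bar x$ would give $\lambda_1\le K+1$, which is false for large $m$. The reason is that directional derivatives along the particular sequence $x_\mu$ need not approach the Clarke derivative. Theorem 1.1 itself is correct, and Theorem 2.7 below proves its convergence assertion independently. The boundedness of the multipliers, also asserted in [12], follows from Lemma 2.1 and Theorem 2.3.

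We turn to the optimality gap.

**Lemma 2.6.** *The function $\rho$ is nondecreasing and tends to $0$ as $t\downarrow0$. The quotient $\rho(t)/t$ is nonincreasing.*

*Proof.* The first sentence follows from the definition and compactness. Let $T\ge1$ and $x\in C$ with $f(x)\le f^*+Tt$. Let $p$ be the projection of $x$ on the convex set $X^*$. The point $p+(x-p)/T$ has the same projection, and its objective value is at most $f^*+t$. Hence $\rho(Tt)\le T\rho(t)$. ∎

**Theorem 2.7.** *For every problem (1.1) with an admissible representation there is a constant $B$ such that*

$$
f(x_\mu)-f^*\le\mu\big[(m-1)\Lambda(\mu)+m\ln(1+\Lambda(\mu))+B\big]\qquad(0<\mu\le\tfrac12).
$$

*If $m=1$, then $f(x_\mu)-f^*=O(\mu)$.*

*Proof.* The constants $B_1,B_2,B_3$ below do not depend on $\mu$. Write $x=x_\mu$ and $T=(f(x)-f^*)/\mu$. We may assume that $T\ge2$. Let $p$ be the projection of $x$ on $X^*$, and put

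$$
x'=\Big(1-\frac1T-\mu\Big)p+\frac1Tx+\mu\bar x .
$$

Convexity of $f$, concavity of $d$ and Lemma 2.6 give

$$
f(x')\le f^*+(1+\Delta)\mu,\qquad d(x')\ge\frac{d(x)}T+\mu d(\bar x),\qquad\|x-x'\|\le T\rho(\mu)+\mu D .
$$

Choose an index $j$ with $g_j(x)$ smallest. By (2.1), $g_j(x)/g_j(x')\le LT/c$. For each of the other $m-1$ indices,

$$
\frac{g_i(x)}{g_i(x')}\le1+\frac{L\|x-x'\|}{c\mu\, d(\bar x)}\le B_1Te^{\Lambda(\mu)} .
$$

The inequality $\varphi_\mu(x)\le\varphi_\mu(x')$ therefore implies

$$
T\le B_2+m\ln T+(m-1)\Lambda(\mu).\tag{2.4}
$$

Since $m\ln T\le T/2+m\ln(2m)$, we get $T\le B_3(1+(m-1)\Lambda(\mu))$. This settles the assertion for $m=1$. Substituting it into the logarithm in (2.4) gives the general estimate. ∎

The leading term is sharp for each individual problem, apart from those with weakly sharp or unconstrained minima.

**Theorem 2.8.** *Let $C$ be a compact convex set with nonempty interior, and let $f$ be convex with $\inf_{\mathbb R^n}f<f^*$. Suppose that the minima of $f$ on $C$ are not weakly sharp. Then for each $m\ge2$ there is an admissible representation of $C$ by $m$ functions such that, for every choice of $x_\mu$,*

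$$
\limsup_{\mu\to0}\frac{f(x_\mu)-f^*}{\mu\Lambda(\mu)}=m-1 .
$$

*Each $-g_i$ is regular. If $C$ has a continuously differentiable boundary, each $g_i$ is continuously differentiable.*

*Proof.* Normalize $f^*=0$. By Lemma 2.6, $R(t):=\rho(t)/t\to\infty$ as $t\downarrow0$. In particular $\rho(t)>0$ for $t>0$, and Theorem 2.7 bounds the upper limit by $m-1$. We construct a representation that gives the reverse inequality.

*Step 1: a concave constraint below $f$.* Fix $\bar x\in\operatorname{int}C$, and let $N$ be the Minkowski gauge of $C-\bar x$. Choose $u$ with $f(u)<0$, so that $u\notin C$. Put

$$
g(x)=\theta\big(1-N(x-\bar x)^2\big),
$$

with $\theta>0$ chosen so that $g(u)=f(u)$. The function $g$ is concave, $C=\{g\ge0\}$ and $g(\bar x)=\theta$. If the boundary of $C$ is continuously differentiable, so is $g$.

For $x\in C$, take $\alpha\in[0,1)$ with $(1-\alpha)g(x)+\alpha g(u)=0$. By concavity, $(1-\alpha)x+\alpha u\in C$. Hence

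$$
0\le(1-\alpha)f(x)+\alpha f(u)=(1-\alpha)\big(f(x)-g(x)\big).
$$

Thus $g\le f$ on $C$.

*Step 2: choice of scales.* For each $\varepsilon\in(0,1)$ there are arbitrarily small $t>0$ with

$$
\rho(t)-\rho((1-\varepsilon)t)\ge t^\varepsilon\rho(t)^{1-\varepsilon}=tR(t)^{1-\varepsilon}.\tag{2.5}
$$

Otherwise, for all small $t$ we could sum the reverse inequalities at the points $(1-\varepsilon)^kt$, $k\ge0$. This would give

$$
\rho(t)\le\frac{t^\varepsilon\rho(t)^{1-\varepsilon}}{1-(1-\varepsilon)^\varepsilon},
$$

contradicting $R(t)\to\infty$.

For $j\ge1$ let $\varepsilon_j=1/(j+3)$. To a number $t_j$ satisfying (2.5) with $\varepsilon=\varepsilon_j$, associate

$$
R_j=R(t_j),\quad H_j=t_jR_j^{1-2\varepsilon_j},\quad T_j=(m-1)(1-3\varepsilon_j)\ln R_j,\quad\mu_j=t_j/T_j .
$$

For fixed $j$, letting $t_j\to0$ gives $R_j\to\infty$, $T_j\to\infty$ and $H_j\le\rho(t_j)\to0$. Put $\delta=\min\{1,\theta/(2D)\}$ and $t_0=1$. We can then choose the $t_j$ successively so that

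$$
t_j\le t_{j-1}/2,\qquad T_j\ge1,\qquad R_j^{\varepsilon_j}\ge2^{j+1}/\delta,\qquad H_j\le2^{-j}\mu_k\quad(1\le k<j).\tag{2.6}
$$

*Step 3: the representation.* By (2.5), there is a continuously differentiable function $W_j:\mathbb R\to[0,H_j]$ that vanishes up to $\rho((1-\varepsilon_j)t_j)$, equals $H_j$ from $\rho(t_j)$ on, and satisfies

$$
0\le W_j'\le2R_j^{-\varepsilon_j}\le2^{-j}\delta .
$$

Set

$$
\omega(x)=\sum_{j\ge1}W_j\big(\operatorname{dist}(x,X^*)\big),\qquad g_1=g,\qquad g_2=\dots=g_m=g+\omega .
$$

The distance to $X^*$ is continuously differentiable outside $X^*$, and each summand vanishes near $X^*$. The series and the series of gradients converge uniformly. So $\omega$ is nonnegative and continuously differentiable, with $\|\nabla\omega\|\le\delta$.

The $g_i$ represent $C$, are positive at $\bar x$, and have the stated regularity. If $x\in C$ and $g_i(x)=0$, then $g(x)=0$. By concavity, every $v\in\partial^\circ g(x)$ satisfies $\langle v,\bar x-x\rangle\ge\theta$, so $\|v\|\ge2\delta$. Hence **NDC** holds for both $g$ and $g+\omega$.

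*Step 4: the gap at $\mu=\mu_j$.* Let $x\in\mathcal S$ satisfy $f(x)\le(1-\varepsilon_j)t_j$. By (2.6), the first $j$ summands of $\omega(x)$ vanish, and the others add up to at most $\mu$. By Step 1, $g_i(x)\le f(x)+\mu$ for every $i$. Therefore

$$
\frac{\varphi_\mu(x)}\mu+m\ln\mu\ge\min_{s\ge0}\big(s-m\ln(1+s)\big)\ge-m\ln m.\tag{2.7}
$$

Next choose $p\in C$ with $f(p)\le t_j$ and $\operatorname{dist}(p,X^*)=\rho(t_j)$. Put $x'=(1-\mu)p+\mu\bar x$. Then

$$
f(x')\le t_j+\mu\Delta,\qquad g(x')\ge\mu\theta,\qquad g(x')+\omega(x')\ge\mu\theta+H_j-\delta\mu D\ge H_j .
$$

Since $H_j/\mu\ge R_j^{1-2\varepsilon_j}$,

$$
\frac{\varphi_\mu(x')}\mu+m\ln\mu\le T_j+\Delta-\ln\theta-(m-1)(1-2\varepsilon_j)\ln R_j
=\Delta-\ln\theta-(m-1)\varepsilon_j\ln R_j .
$$

By (2.6), the right side tends to $-\infty$. In view of (2.7), for large $j$ every global minimizer satisfies

$$
\frac{f(x_{\mu_j})}{\mu_j}>(1-\varepsilon_j)T_j=(m-1-o(1))\ln R_j .
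$$

Finally, $\mu_j\le t_j$ gives $\Lambda(\mu_j)\le\ln(1+R_jT_j)=(1+o(1))\ln R_j$. The theorem follows. ∎

**Corollary 2.9.** *Let $m\ge2$, and let $C$ have nonempty interior.*

(a) *Suppose that $\inf_{\mathbb R^n}f<f^*$. The gap is $O(\mu)$ for every admissible representation by $m$ functions if and only if the minima are weakly sharp.*

(b) *Every admissible representation by $m$ functions satisfies*

$$
\limsup_{\mu\to0}\frac{f(x_\mu)-f^*}{\mu\ln(1/\mu)}\le m-1 .
$$

*Equality holds for some planar problem with a linear objective and continuously differentiable constraints.*

(c) *For a nonconstant linear objective on the Euclidean unit ball of $\mathbb R^n$, $n\ge2$, the largest value of this upper limit over all such representations is $(m-1)/2$.*

*Proof.* Each part follows from Theorems 2.7 and 2.8. For (a), note that $\Lambda$ is bounded exactly when the minima are weakly sharp.

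For the inequality in (b), use $\rho\le D$. For equality, take $f(\xi,y)=y$ on a smooth convex body whose boundary near its lowest point $0$ is the graph $y=e^{-1/\xi^2}$. Then $\rho(t)\ge(\ln(1/t))^{-1/2}$ for small $t$, so $\Lambda(\mu)\sim\ln(1/\mu)$.

In (c), $\rho(t)=\sqrt{2t/\|\nabla f\|}$ for small $t$, so $\Lambda(\mu)\sim\frac12\ln(1/\mu)$. ∎

## 3. Conclusion

Under the hypotheses of [12], the barrier method converges, but neither estimate in (1.2) survives. The multipliers lose a factor of exact order $m^{\gamma(\kappa)}$ under **R**($\kappa$), and this loss is caused by the lack of regularity. The gap loses a logarithmic factor governed by the error bound modulus. This second loss is caused by the lack of concavity, and it already occurs for continuously differentiable constraints. The proofs of the upper bounds do not use directional differentiability.

Two questions remain. We have determined the order in $m$ of the worst multipliers, but not the best constant $A_\kappa$. Also, when an unconstrained minimizer of $f$ lies on the boundary of $C$, Theorem 2.7 still applies, but we have not determined the exact worst-case gap.
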